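# Price of Modularity-in-Design: Tight $\mathcal H_2$ Bounds for Retrofit Control of Nondegenerate Discrete-Time Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we quantify the performance lost when a centralized optimal controller is replaced with retrofit controllers, which are designed from subsystem models alone and preserve stability in every admissible environment. We consider the $\mathcal H_2$ control of discrete-time networks in which each sensor and actuator is attached to one state and the interaction signals are not measured. The network and its subsystems are exponentially stable with fixed constants. Let $\eta$ be the fraction of states that receive a signal from another subsystem. First, we show that an explicit modular design loses $O(1/\log(e/\eta))$ per state, for any graph and any sensor placement, if the coupling weights satisfy a nondegeneracy condition. Independent random weights with bounded densities satisfy this condition, and the bound then holds in expectation. Next, we improve the bound to $O(\eta)$ for bounded-degree graphs with evenly spread sensors. Finally, we show by deterministic examples that both orders are tight, even over all retrofit controllers, and that the loss need not vanish without nondegeneracy.

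## I. Introduction

Modular design allows several designers to upgrade a large system without sharing their models. Retrofit control realizes this idea for dynamical networks [1], [2]. Ishizaki, Sasahara, Inoue, Kawaguchi, and Imura [1] proved that a subcontroller preserves stability in every admissible environment exactly when it stabilizes its isolated subsystem and leaves the map between the interaction signals unchanged. They also observed numerically that retrofit controllers can come close to a centralized regulator, and they noted that the partition into subsystems may affect performance.

This raises a question. If the subsystems are large relative to their boundaries, is retrofit control nearly as good as integral design, and at what rate? A dimension count suggests that the loss is proportional to the number of boundary signals. That count is wrong in general. The boundary signals must be cancelled exactly and causally, and a single weak signal can then spoil arbitrarily many sensors.

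Several lines of work are related. Retrofit controllers without interaction measurement are parameterized in [3], and approximate environment models are used to improve performance in [4]. To our knowledge, no bound on the gap to the centralized optimum in terms of the partition is available. The cost of limited model information is studied in [5], [6] through competitive ratios for fully actuated subsystems. Near-optimality of spatially localized regulators is proved in [7], [8] under growth conditions on the graph, but those controllers are not required to tolerate every admissible environment. Graph conditions for the solvability of decoupling problems are well developed [9], [10], whereas our concern is the cost of decoupling.

The contributions are as follows. We work in discrete time, with uniformly stable networks and subsystems, and with sensors and actuators attached to single states. Let $\eta$ denote the boundary fraction of the partition.

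1. For nondegenerate weights, local LQG design combined with an optimal output rectifier loses $O(1/\log(e/\eta))$ per state. No condition on the graph or the sensor placement is needed.
2. If, in addition, degrees are bounded and sensors are evenly spread, the loss is $O(\eta)$.
3. No choice of retrofit controllers improves either order over these classes, and nondegeneracy cannot be dropped. For contractive planar networks of bounded degree, divided into subsystems of at most $m$ states, the two worst-case orders are $1/\log m$ and $1/\sqrt m$.

Some tools have known origins. The expansion of minors over disjoint paths is classical [9]. Our determinantal estimate is in the spirit of the tracking limits for tall plants in [11]. The logarithmic potential in our separator lemma is inspired by region growing [12], and the tree in our lower bound resembles the divide-and-conquer construction of rectilinear Steiner arborescences [13].

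Section II formulates the problem. Section III bounds the loss of one designer, and Section IV bounds that of the network. Section V proves tightness, and Section VI concludes.

**Notation.** The unit delay is $\lambda$, and $\mathcal{RH}_\infty$ is the set of real rational matrices without poles in $|\lambda|\le1$. The coefficient of $\lambda^t$ in $G$ is $G[t]$. We write $\|G\|_2^2=\sum_t\|G[t]\|_F^2$ and $G^\sim(\lambda)=G(1/\lambda)^{\mathsf T}$. The matrix $I_X$ consists of the columns of the identity indexed by $X$. Paths are directed and may consist of one vertex. Logarithms are natural.

## II. Preliminaries

### A. Motivating Example

Suppose that one unmeasured interaction signal reaches $\ell$ sensors through

$$
g=\gamma\,\mathsf{col}\bigl(1,\,2\lambda,\,\ldots,\,(2\lambda)^{\ell-1}\bigr), \tag{1}
$$

where $\gamma\ne0$ is a monomial, possibly very small. We want a filter $\Pi$ close to the identity such that $\Pi g=0$.

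The noncausal orthogonal projection has squared distance one from the identity, as the dimension count predicts. Now let $\Pi\in\mathcal{RH}_\infty$. The coefficient of $\lambda^j$ in row $j$ of $\Pi g/\gamma=0$ gives

$$
\sum_{l\le j}2^{l-j}(I-\Pi)_{jl}[j-l]=1 .
$$

By the Cauchy–Schwarz inequality, $\|I-\Pi\|_2^2\ge 3\ell/4$. Each sensor sees the signal more strongly than all earlier sensors, so its contribution cannot be cancelled cheaply. The issue is how much of this behavior a network of a given size can contain.

### B. Problem Formulation

*1) System Description:* Consider

$$
x(t+1)=Ax(t)+Bu(t)+Ed_1(t),\qquad y=Cx+d_2,\qquad z=\mathsf{col}(Hx,u), \tag{2}
$$

where $x\in\mathbb R^n$. Here $B=I_{\mathcal U}$ and $C=I_{\mathcal Y}^{\mathsf T}$ for arbitrary sets $\mathcal U$ of actuated states and $\mathcal Y$ of sensed states, which we call sensors. The matrices $E$ and $H$ are diagonal with entries in $[-1,1]$. A digraph $\mathcal D$ on the states is given. For $l\ne j$, the entry $A_{lj}$ is the *weight* of the edge $j\to l$, and it is zero if there is no such edge.

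Partition the states into subsystems $\mathcal S_1,\ldots,\mathcal S_N$, with diagonal blocks $A_i,B_i,C_i,E_i,H_i$. An edge between different subsystems is a *cut edge*. Let $\mathcal I_i$ and $\mathcal O_i$ be the sets of states in $\mathcal S_i$ at which cut edges end and start, respectively. The $i$th subsystem is

$$
x_i(t+1)=A_ix_i(t)+I_{\mathcal I_i}v_i(t)+B_iu_i(t)+E_id_{1i}(t),\qquad w_i=I_{\mathcal O_i}^{\mathsf T}x_i, \tag{3}
$$

and the interaction $v=Lw$ carries the weights of the cut edges. With $\Phi_i=\lambda(I-\lambda A_i)^{-1}$, we have

$$
G_{y_iv_i}=C_i\Phi_iI_{\mathcal I_i},\qquad G_{y_iu_i}=C_i\Phi_iB_i,\qquad G_{w_iu_i}=I_{\mathcal O_i}^{\mathsf T}\Phi_iB_i .
$$

Put $\mathcal I=\bigcup_i\mathcal I_i$ and $k=|\mathcal I|$. The *boundary fraction* is $\eta=k/n$.

**Assumption 1.** There are $M\ge1$ and $\theta\in(0,1)$ such that $\|A^t\|\le M\theta^t$ and $\|A_i^t\|\le M\theta^t$ for all $i$ and $t\ge0$.

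This quantifies the stability assumptions of [1]. If $\|A\|\le\theta$, it holds for every partition. Below, $c$ denotes positive constants that depend only on $M$ and $\theta$.

*2) Price of Modularity:* A controller $u_i=K_iy_i$ is a *retrofit controller* if it preserves internal stability for every linear time-invariant environment with which the uncontrolled subsystem is internally stable. By [1, Theorem 1], for a stable subsystem this holds if and only if

$$
K_i=(I+Q_iG_{y_iu_i})^{-1}Q_i,\qquad Q_i\in\mathcal{RH}_\infty,\qquad G_{w_iu_i}Q_iG_{y_iv_i}=0 . \tag{4}
$$

By [1, Theorem 3], every *retrofit tuple* $K=\mathsf{diag}(K_i)$ of such controllers keeps the stable network (2) internally stable. The proofs use only the Youla parameterization and the small-gain construction, and they apply unchanged in discrete time.

Let $J(K)$ be the squared $\mathcal H_2$-norm of the closed-loop map from $d=\mathsf{col}(d_1,d_2)$ to $z$. Let $J^\star$ be its minimum over all stabilizing centralized controllers. The loss per state is

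$$
\varepsilon(K)=\bigl(J(K)-J^\star\bigr)/n. \tag{5}
$$

**Problem 1.** Determine how small $\varepsilon(K)$ can be made by retrofit tuples, in terms of $\eta$ and uniformly in $n$. Find a design attaining this order in which $K_i$ depends only on the $i$th subsystem model.

## III. Loss from Perspective of Single Designer

### A. Optimal Output Rectifier

Let $G$ be a rational matrix with $q$ rows and normal rank $\kappa$. A minimal polynomial basis of its left kernel has full row rank at every point [14]. Normalizing this basis by a spectral factor gives $R\in\mathcal{RH}_\infty^{(q-\kappa)\times q}$ such that

$$
RG=0,\qquad RR^\sim=I,\qquad \operatorname{rank}R(\lambda)=q-\kappa\quad(|\lambda|\le1).
$$

Define the filter $\Pi=R(0)^{\mathsf T}R$ and the *rectification loss* $\rho(G)=\|I-\Pi\|_2^2$. We set $\Pi=0$ if $\kappa=q$.

**Lemma 1.** We have $\Pi G=0$, $\|\Pi\|_\infty\le1$, and

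$$
\rho(G)=q-\|R(0)\|_F^2=\min\bigl\{\|I-\Pi'\|_2^2:\ \Pi'\in\mathcal{RH}_\infty,\ \Pi'G=0\bigr\}. \tag{6}
$$

*Proof:* The first two claims follow from $RG=0$ and $\|R\|_\infty\le1$. Every feasible $\Pi'$ equals $ZR$ for a rational $Z$, and $Z\in\mathcal{RH}_\infty$ by the rank condition. Since $RR^\sim=I$,

$$
\|I-ZR\|_2^2=q-2\operatorname{tr}\bigl(Z(0)R(0)\bigr)+\|Z\|_2^2 .
$$

This is minimized by $Z=R(0)^{\mathsf T}$. ∎

We use the following design. Designer $i$ computes the Youla parameter $Q_i^\star$ of the $\mathcal H_2$-optimal controller for the isolated subsystem, i.e., for (3) with $v_i=0$. The designer also computes the filter $\Pi_i$ for $G_{y_iv_i}$ and sets

$$
Q_i=Q_i^\star\Pi_i . \tag{7}
$$

Then $Q_iG_{y_iv_i}=0$, so (4) yields an output-rectifying retrofit controller in the sense of [1]. We denote the resulting tuple by $K^{\rm mod}$.

### B. Determinantal Bound

The next lemma bounds the loss without reference to the number of sensors.

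**Lemma 2.** Let $G\in\mathcal{RH}_\infty^{q\times\kappa}$. Suppose that all its $\kappa\times\kappa$ minors are divisible by $\lambda^\Lambda$, and that one of them has a coefficient of modulus $\chi>0$ at $\lambda^\Lambda$. Then

$$
\rho(G)\le\kappa+2\kappa\log\|G\|_\infty-2\log\chi . \tag{8}
$$

*Proof:* If $q=\kappa$, then $\rho(G)=\kappa$ and $\chi\le\|G\|_\infty^\kappa$, so the claim holds.

Let $q>\kappa$. For a set $Y$ of $\kappa$ indices, let $g_Y$ be the minor of $G$ with rows $Y$, and let $r_Y$ be the maximal minor of $R$ that omits the columns $Y$. The rows of $R$ span the left kernel of $G$, so complementary minors are proportional. That is, for one scalar rational function $\psi$,

$$
g_Y=\pm\lambda^\Lambda\psi\,r_Y\quad\text{for all }Y .
$$

At each point of the closed unit disk some $r_Y$ is nonzero. Hence $\psi\in\mathcal{RH}_\infty$.

On the unit circle, the Cauchy–Binet formula gives $\sum_Y|r_Y|^2=1$ and $|\psi|^2=\det(G^\sim G)\le\|G\|_\infty^{2\kappa}$. By the maximum principle, and the Cauchy–Binet formula at $\lambda=0$,

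$$
\chi^2\le\|G\|_\infty^{2\kappa}\det\bigl(R(0)R(0)^{\mathsf T}\bigr).
$$

Let $\sigma_j$ be the $q-\kappa$ singular values of $R(0)$. By (6),

$$
\rho(G)=\kappa+\sum_j(1-\sigma_j^2)\le\kappa-\sum_j\log\sigma_j^2 ,
$$

which proves (8). ∎

**Remark 1.** Approximate cancellation is always cheap. Apply Lemma 2 to $\mathsf{col}(G,\delta I)$, with $\delta>0$, $\Lambda=0$, and $\chi=\delta^\kappa$. The upper-left block $\Pi'$ of the resulting filter satisfies

$$
\|\Pi'G\|_\infty\le\delta,\qquad \|I-\Pi'\|_2^2\le\kappa+\kappa\log\bigl(1+\|G\|_\infty^2/\delta^2\bigr).
$$

The difficulty in Problem 1 thus comes from exact cancellation, which is needed because the environments in [1] have no norm bound.

### C. Nondegenerate Networks

We now express $\Lambda$ and $\chi$ through the graph. Let $\mathcal D^0$ be $\mathcal D$ without its cut edges.

**Definition 1.** A *linking* of a set $X$ of states is a family of $|X|$ vertex-disjoint paths in $\mathcal D^0$ from $X$ to $\mathcal Y$. Its *length* is its number of edges, and $\Lambda(X)$ is the least length of a linking of $X$. A *separator* is a set that meets every path in $\mathcal D^0$ from $\mathcal I$ to $\mathcal Y$.

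For a nonempty $X\subset\mathcal S_i$ that has a linking, put $G_X=C_i(I-\lambda A_i)^{-1}I_X$. All maximal minors of $G_X$ are divisible by $\lambda^{\Lambda(X)}$. In the minor with rows $Y$, the coefficient of this power is

$$
f_{X,Y}=\sum\pm\,(\text{product of the weights of the linking}), \tag{9}
$$

where the sum is over the linkings of length $\Lambda(X)$ with end set $Y$; see Appendix A. Let $\chi(X)=\max_Y|f_{X,Y}|$.

We allow $A$ to be random. The graph, the partition, and the other matrices are then fixed, and Assumption 1 is required almost surely. For deterministic $A$, the expectations below can be ignored.

**Assumption 2.** There is $\beta\ge0$ such that $\mathbb E\log\chi(X)\ge-\beta\Lambda(X)$ for every such set $X$.

This says that the shortest routes to the sensors attenuate by at most a fixed factor per edge. The following lemma, proved in Appendix A, shows that randomly perturbing the weights of any network enforces it.

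**Lemma 3.** Assumption 2 holds for every partition in each of the following cases.

**(a)** The weights belonging to different unordered pairs of states are independent, and each edge weight has a density bounded by $1/(2\sigma)$, where $0<\sigma\le1$. Here $\beta=1+\log(1/\sigma)$.

**(b)** All edge weights have modulus at least $e^{-\beta}$, and every state from which a sensor can be reached has at most one incoming edge.

Case (a) permits $A_{jl}=A_{lj}$ and places no condition on the diagonal of $A$. It therefore covers diffusive couplings.

## IV. Loss from Perspective of Multiple Designers

We first reduce the loss of the network to the rectification losses.

**Proposition 1.** Let Assumption 1 hold. Then

$$
J(K^{\rm mod})-J^\star\le c\Bigl(k+\sum_i\rho(G_{y_iv_i})\Bigr). \tag{10}
$$

*Proof:* Put $\Phi=\lambda(I-\lambda A)^{-1}$. The closed-loop maps of all stabilizing controllers are $T(Q)=P+UQV$ with $Q\in\mathcal{RH}_\infty$, where

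$$
P=\mathsf{diag}(H\Phi E,0),\qquad U=\mathsf{col}(H\Phi B,I),\qquad V=[\,C\Phi E\ \ I\,].
$$

These three matrices have $\mathcal H_\infty$-norms at most $c$. Take inner–outer factorizations $U=U_{\rm in}U_{\rm out}$ and $V=V_{\rm out}V_{\rm in}$. The standard solution of the $\mathcal H_2$ model-matching problem [15] is

$$
Q^\star=-U_{\rm out}^{-1}\bigl[U_{\rm in}^\sim PV_{\rm in}^\sim\bigr]_+V_{\rm out}^{-1},
$$

where $[\,\cdot\,]_+$ keeps the nonnegative powers of $\lambda$. On the unit circle, $U^\sim U\succeq I$ and $VV^\sim\succeq I$. Hence both inverses have norm at most one, and orthogonality gives

$$
\|T(Q)\|_2^2-J^\star=\|U(Q-Q^\star)V\|_2^2\ge\|Q-Q^\star\|_2^2 . \tag{11}
$$

The function $U_{\rm in}^\sim P[t]V_{\rm in}^\sim$ contains only nonpositive powers. Thus $[\lambda^tU_{\rm in}^\sim P[t]V_{\rm in}^\sim]_+$ has at most $t+1$ nonzero coefficients, each of norm at most $\|P[t]\|$. It follows that

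$$
\|Q^\star\|_\infty\le\sum_{t\ge1}(t+1)M\theta^{t-1}\le c .
$$

The same statements hold for $A^0=\mathsf{diag}(A_i)$, whose objects we mark by the superscript $0$. By block diagonality, $Q^{0\star}=\mathsf{diag}(Q_i^\star)$.

Next, suppose that $T$ and $T'$ have $\mathcal H_\infty$-norms at most $b$, and that $T-T'$ has rank at most $3k$. Integrating $\operatorname{Re}\operatorname{tr}\bigl((T-T')^*(T+T')\bigr)$ over the unit circle gives

$$
\bigl|\|T\|_2^2-\|T'\|_2^2\bigr|\le12kb^2 . \tag{12}
$$

The matrix $\Phi-\Phi^0=\Phi(A-A^0)\Phi^0$ has rank at most $k$. So do $P-P^0$, $U-U^0$, and $V-V^0$. Applying (12) to $T(Q^\star)$ and $T^0(Q^\star)$, we obtain

$$
J^{0\star}\le\|T^0(Q^\star)\|_2^2\le J^\star+ck . \tag{13}
$$

Finally, let $\Pi=\mathsf{diag}(\Pi_i)$ and $Q=Q^{0\star}\Pi$. By Lemma 1, $\|Q\|_\infty\le c$. Controller $i$ satisfies $u_i=Q_i(y_i-G_{y_iu_i}u_i)$ and $Q_iG_{y_iv_i}=0$. Therefore $u=QV^0d$ in the interconnected network, and the closed-loop map is $P+UQV^0$. This differs from $T^0(Q)$ by a matrix of rank at most $2k$. By (12), and by (11) for $A^0$,

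$$
\begin{aligned}
J(K^{\rm mod})&\le J^{0\star}+\|U^0Q^{0\star}(I-\Pi)V^0\|_2^2+ck\\
&\le J^{0\star}+c\|I-\Pi\|_2^2+ck .
\end{aligned}
$$

Together with (13), this proves (10). ∎

If $k=0$, the loss is zero, so we assume $k\ge1$ in the rest of this section. Lemma 2 is not yet sufficient, because a shortest linking of the boundary may occupy most of the network. However, cancelling all signals injected at a separator also cancels the boundary signals. We may therefore use a larger separator that lies closer to the sensors. A stronger conclusion is available when the sensors are evenly spread, in the following sense.

**Assumption 3.** Every state has at most $\Delta$ incoming edges. Every state from which a sensor can be reached in $\mathcal D$ has a path with at most $r$ edges to a sensor.

**Lemma 4.** **(a)** For every graph, partition, and sensor set, there is a separator $X$ with a linking such that

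$$
|X|\le\mu,\qquad\Lambda(X)\le\mu,\qquad\text{where }\ \mu=\frac{2n}{\log(en/k)} .
$$

**(b)** Under Assumption 3, there is a separator $X$ with a linking such that $|X|\le k$ and $\Lambda(X)\le2(\Delta+1)^rk$.

The proof is in Appendix B. For (a), we minimize the number of states on the sensor side of $X$ plus $\mu\log|X|$. Every separator closer to the sensors is then exponentially large in the volume that it cuts off. Minimum-cost flow duality turns this expansion into a short linking.

We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. Then the modular design (7) satisfies

$$
\mathbb E\,\varepsilon(K^{\rm mod})\le\frac{c(1+\beta)}{\log(e/\eta)} . \tag{14}
$$

If Assumption 3 also holds, then

$$
\mathbb E\,\varepsilon(K^{\rm mod})\le c(1+\beta)(\Delta+1)^r\,\eta . \tag{15}
$$

*Proof:* Take $X$ from Lemma 4. It does not depend on the weights. Put $X_i=X\cap\mathcal S_i$, so that $\Lambda(X)=\sum_i\Lambda(X_i)$.

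The entries of $(I-\lambda A_i)^{-1}$ are sums over walks, which may also use diagonal entries of $A_i$. Every walk from $\mathcal I_i$ to a sensor meets $X_i$. If $X_i$ is empty, then $G_{y_iv_i}=0$ and its rectification loss is zero. Otherwise, splitting each walk at its first visit to $X_i$ gives $G_{y_iv_i}=G_{X_i}W_i$ for a rational $W_i$. Then (6) implies $\rho(G_{y_iv_i})\le\rho(G_{X_i})$.

Since $\|G_{X_i}\|_\infty\le M/(1-\theta)$, Lemma 2 and Assumption 2 give

$$
\mathbb E\sum_i\rho(G_{y_iv_i})\le\Bigl(1+2\log\frac{M}{1-\theta}\Bigr)|X|+2\beta\Lambda(X).
$$

Insert this into (10) and divide by $n$. Lemma 4(a), together with $\eta\le1/\log(e/\eta)$, gives (14). Lemma 4(b) gives (15). ∎

The separator appears only in the analysis. Each designer computes (7) from the subsystem model, without knowing $X$, $\beta$, or the rest of the network.

## V. Demonstration of Tightness

The following lower bounds apply to all retrofit tuples. The subcontrollers need not be output-rectifying, and they may be chosen jointly with full knowledge of the network. Planarity and degree refer to the underlying undirected graph.

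**Theorem 2.** Let $\ell=2^h$ with $h\ge2$. There are deterministic networks with $\|A\|\le1/2$ that have the following properties.

**(a)** One network is planar, has degree at most three and $n=3h\ell+2$, and satisfies Assumption 2 with $\beta=\log32$ for every partition. Every retrofit tuple has

$$
\varepsilon(K)\ge10^{-3}/\log n .
$$

This holds for a partition with $\eta=3/n$, and for every partition into subsystems of at most $\ell/4$ states.

**(b)** Another network is planar, has degree at most three and $n=4\ell$, and satisfies Assumption 3 with $\Delta=2$ and $r=1$. For the same two kinds of partitions, every retrofit tuple has $\varepsilon(K)\ge10^{-3}$.

**(c)** On every undirected graph of degree at most $\Delta$, there is a network that satisfies Assumptions 2 and 3 with $\beta=r=0$, such that $\varepsilon(K)\ge\eta/1024$ for every partition and every retrofit tuple.

*Proof:* For (a) and (b), we first build an outward tree whose response from the root to its leaves $s_0,\ldots,s_{\ell-1}$ is (1). All diagonal entries of $A$ are zero.

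*Tree for (a).* Let $\mathcal T_0$ be one vertex. Form $\mathcal T_{p+1}$ by joining a new root to the roots of two copies of $\mathcal T_p$:

- The first copy is joined by a path of $2^p$ edges of weight $1/32$.
- The second copy is joined by a path of $2^{p+1}$ edges of weight $1/4$.

Number the leaves of the second copy after those of the first. The response of the second path is $(2\lambda)^{2^p}$ times that of the first. By induction, $\mathcal T_h$ has the response (1) and $3h\ell/2$ edges.

*Tree for (b).* Take a path $b_0\to\cdots\to b_{\ell-1}$ with weights $1/4$, and add edges $b_j\to s_j$ of weight $8^{j-\ell}$. The response from $b_0$ is (1) with $\gamma=8^{-\ell}\lambda$.

*Network.* In either case, take a second copy of the tree and reverse its edges. Call its root the *sink*, and call its leaf number $\ell-1-j$ by the name $a_j$. The response from $a_j$ to the sink is $\gamma(2\lambda)^{\ell-1-j}$. Add the edges $s_j\to a_j$ with weight $1/4$. Exactly the states $s_j$ are sensed and disturbed, and exactly the states $a_j$ are actuated and evaluated, all with unit coefficients.

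The graph is planar and has the stated size and degree. Each row and column of $A$ has absolute sum at most $1/2$, so $\|A\|\le1/2$. Lemma 3(b) applies in case (a), and Assumption 3 is immediate in case (b).

*Cost.* No path leads from an actuator to a sensor, so $K$ equals its Youla parameter $Q$. We have $s=\lambda d_1$, $u=Q(s+d_2)$, and $a=\lambda(s/4+u)$, where $d_1$ is restricted to the disturbed states. Hence

$$
J(K)=\bigl\|\tfrac14I+Q\bigr\|_2^2+3\|Q\|_2^2=J^\star+4\bigl\|Q+\tfrac1{16}I\bigr\|_2^2 . \tag{16}
$$

*Constraint.* Let $\mathcal S_i$ contain neither the root nor the sink. By (3), the response from the root to the sensors of $\mathcal S_i$ has the form $G_{y_iv_i}W$. Likewise, the response from its actuators to the sink has the form $W'G_{w_iu_i}$. Thus (4) implies

$$
\sum_{a_l,\,s_j\in\mathcal S_i}(2\lambda)^{j-l}Q_{lj}(\lambda)=0 .
$$

Take the constant coefficient and sum over all such subsystems. Let $Y_0$ index their sensors. Since $Q$ is block diagonal,

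$$
\phi(Q):=\sum_{j\in Y_0}\sum_{l\ge j}2^{j-l}Q_{lj}[l-j]=0 .
$$

The functional $\phi$ has squared norm at most $4|Y_0|/3$, and $\phi(I/16)=|Y_0|/16$. By (16) and the Cauchy–Schwarz inequality,

$$
J(K)-J^\star\ge3|Y_0|/256 . \tag{17}
$$

If the root and the sink form one subsystem and all other states form another, then $k=3$ and $|Y_0|=\ell$. If every subsystem has at most $\ell/4$ states, then $|Y_0|\ge\ell/2$. In both situations, $\varepsilon(K)\ge3\ell/(512n)$. This proves (b). It also proves (a), because $n\le4h\ell$ and $h\le\log n/\log2$.

*Proof of (c).* Let $\Gamma$ be the adjacency matrix, and take

$$
A=\tfrac14I+\tfrac1{8\Delta}\Gamma,\qquad B=C=E=H=I .
$$

Every state is a sensor, so $\Lambda(X)=0$ and $\chi(X)=1$. An orthogonal change of coordinates splits the centralized problem into scalar LQG problems with poles $a\in[1/8,3/8]$. The control and filtering Riccati equations of each problem have the same solution $\xi=1+a^2\xi/(1+\xi)\ge1$. The optimal feedthrough is therefore

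$$
-a\xi^2/(1+\xi)^2\le-1/32 .
$$

Hence $Q^\star(0)\preceq-I/32$.

Here $\mathcal I_i=\mathcal O_i$, and the coefficient of $\lambda^2$ in the constraint (4) gives $I_{\mathcal I_i}^{\mathsf T}Q_i(0)I_{\mathcal I_i}=0$. The Youla parameter $Q$ of $K$ for the whole network satisfies $Q(0)=K(0)=\mathsf{diag}(Q_i(0))$. Thus $Q_{jj}(0)=0$ for all $j\in\mathcal I$, and (11) gives $J(K)-J^\star\ge k/1024$. ∎

Parts (a) and (c) show that the orders in (14) and (15) are tight. Part (b) shows that neither bound survives without Assumption 2.

In (a) and (b), the centralized optimum is the static and fully decentralized law $u_j=-y_j/16$. The loss is therefore caused entirely by the retrofit constraint. By (16), the available improvement over $K=0$ is $\ell/64$. By (17), three boundary signals suffice to remove three quarters of it.

These results also determine the trade-off between subsystem size and performance on planar networks.

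**Corollary 1.** Fix $\theta\in[1/2,1)$, $\Delta\ge4$, and $\beta\ge\log32$. Consider the planar networks of degree at most $\Delta$ that satisfy $\|A\|\le\theta$ and, for every partition, Assumption 2. For each network, optimize the expected loss over retrofit tuples and over partitions into subsystems of at most $m$ states. Then, as $m\to\infty$, the worst case over these networks is $\Theta(1/\log m)$. Over those that also satisfy Assumption 3 with a fixed $r$, it is $\Theta(1/\sqrt m)$.

*Proof:* By [16], deleting $O(n/\sqrt m)$ vertices of a planar graph leaves components of at most $m$ vertices. Use these components and the individual deleted vertices as subsystems. Then $\eta=O(\Delta/\sqrt m)$, and Theorem 1 gives both upper bounds.

The first lower bound is Theorem 2(a) with $4m\le\ell<8m$. For the second, apply Theorem 2(c) to a square grid of side greater than $m$. A subsystem with $p\le m$ states meets at least $\sqrt p$ rows or at least $\sqrt p$ columns, and it contains none of them entirely. Hence $|\mathcal I_i|\ge\sqrt p\ge p/\sqrt m$, so $\eta\ge1/\sqrt m$. ∎

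## VI. Concluding Remarks

For uniformly stable and nondegenerate networks of the form (2), retrofit control approaches the centralized $\mathcal H_2$ optimum per state as the boundary fraction tends to zero. No interaction measurement or environment model is needed. The worst-case loss is linear in the boundary fraction for bounded degrees and evenly spread sensors, and only inverse logarithmic in general.

The results concern discrete time and an average over states. They do not bound the $\mathcal H_\infty$ loss, to which a few boundary states can contribute fully. The example attaining the logarithmic order is deterministic, and we have not determined whether independent weights with a fixed density bound can also attain it.

## Appendix A: Proofs of (9) and Lemma 3

By Jacobi's identity, the minor of $G_X$ with rows $Y$ equals $\pm\det F/\det(I-\lambda A_i)$. Here $F$ is $I-\lambda A_i$ with the rows $X$ and the columns $Y$ deleted. Each nonzero term in the Leibniz expansion of $\det F$ corresponds to a linking from $X$ onto $Y$, together with disjoint cycles and fixed points on the remaining states.

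Each edge contributes a factor $\lambda$, and each fixed point $j$ contributes $1-\lambda A_{jj}$. The denominator equals one at $\lambda=0$. Hence no power below $\lambda^{\Lambda(X)}$ occurs, and the coefficient of this power is (9).

*Case (b).* A linking is determined by its end set, since each path is recovered by following incoming edges backward until $X$ is reached. For the end set of a shortest linking, (9) therefore has exactly one term. Its modulus is at least $e^{-\beta\Lambda(X)}$.

*Case (a).* Let $Y$ be the end set of a shortest linking. Two linkings in (9) cannot use the opposite edges $j\to l$ and $l\to j$. Otherwise, we could average them as flows and cancel this two-cycle, obtaining a fractional linking of length less than $\Lambda(X)$. This contradicts the integrality of minimum-cost flows [17].

Distinct linkings have distinct edge sets. Thus $f=f_{X,Y}$ is a nonzero homogeneous multi-affine polynomial of degree $\Lambda(X)$ in independent variables, with coefficients $\pm1$. For each variable $a$ and each real $\zeta$, the density bound gives

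$$
\mathbb E\log|a-\zeta|\ge\frac1{2\sigma}\int_{-\sigma}^{\sigma}\log|s|\,ds=-\beta .
$$

If $f$ has positive degree, choose a variable $a$ that occurs in it, and write $f=af_1+f_0$ with $f_1$ and $f_0$ free of $a$. Then $f_1$ is a polynomial of the same kind with degree one less, and it is nonzero almost surely. Conditioning on the other variables gives $\mathbb E\log|f|\ge\mathbb E\log|f_1|-\beta$. By induction, $\mathbb E\log|f|\ge-\beta\Lambda(X)$. ∎

## Appendix B: Proof of Lemma 4

If $\mathcal D^0$ has no path from $\mathcal I$ to $\mathcal Y$, take $X=\emptyset$. Otherwise, all separators are nonempty. Paths are taken in $\mathcal D^0$ unless stated otherwise.

### Part (a)

*Choice of the separator.* Let $\mathcal W(X)$ be the set of states that have a path to $\mathcal Y$ avoiding $X$. Choose a separator $X$ that minimizes

$$
|\mathcal W(X)|+\mu\log|X|,
$$

and put $\kappa=|X|$. Comparison with the separator $\mathcal I$ gives $\mu\log(\kappa/k)\le n$. Hence $\kappa\le\sqrt{enk}\le\mu$, where the last step is $\log u\le2\sqrt u/e$ with $u=en/k$.

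Suppose that $X'$ meets every path from $X$ to $\mathcal Y$. Then $X'$ is a separator. A path to $\mathcal Y$ that avoids $X'$ also avoids $X$, so $\mathcal W(X')\subset\mathcal W(X)$. By minimality,

$$
|X'|\ge\kappa\exp\Bigl(\frac{|\mathcal W(X)|-|\mathcal W(X')|}{\mu}\Bigr)\ge\kappa . \tag{18}
$$

By Menger's theorem, $X$ has a linking. Fix a shortest one. It lies in the subgraph $\mathcal D'$ of $\mathcal D^0$ induced on $X\cup\mathcal W(X)$. Its length $\Lambda(X)$ equals the number of its vertices in $\mathcal W(X)$.

*Dual variables.* Assign nonnegative masses to the paths of $\mathcal D'$ from $X$ to $\mathcal Y$. Require mass one to start at each vertex of $X$, and mass at most one to pass through each vertex. Minimize the total mass-weighted number of vertices.

This is a minimum-cost flow problem, so it has an integral optimum [17], and our linking is optimal. Complementary slackness gives multipliers $\tau(j)\ge0$ for the vertex capacities, with two properties:

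- $\tau(j)=0$ for every vertex $j$ off the linking.
- If vertex $j$ is given length $1+\tau(j)$, each path of the linking is a shortest path in $\mathcal D'$ from its first vertex to $\mathcal Y$.

Let $\pi(j)$ be the distance from $j$ to $\mathcal Y$ for these lengths, counting every vertex of the path. Assign to $j$ the interval

$$
\mathcal J(j)=\bigl[\pi(j)-1-\tau(j),\ \pi(j)\bigr).
$$

The intervals along the linking path from $x\in X$ partition $[0,\pi(x))$.

*Level sets.* For an integer $s\ge0$, define

$$
X_s=\{j:s\in\mathcal J(j)\}\cup\{x\in X:\pi(x)\le s\},\qquad
V_s=\bigl|\{j\in\mathcal W(X):\pi(j)>s\}\bigr| .
$$

Consider a path in $\mathcal D'$ to $\mathcal Y$ that starts at a vertex with $\pi>s$. Let $j$ be its last vertex with $\pi>s$. Either $j$ is a sensor or the next vertex has $\pi\le s$. In both cases $s\in\mathcal J(j)$, so the path meets $X_s$.

Every path from $X$ to $\mathcal Y$ lies in $\mathcal D'$ from its last visit to $X$ onward. It therefore meets $X_s$, and (18) applies to $X_s$. Moreover, a path to $\mathcal Y$ that avoids $X_s$ also avoids $X$, lies in $\mathcal D'$, and must start at a vertex with $\pi\le s$. Hence

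$$
|\mathcal W(X)|-|\mathcal W(X_s)|\ge V_s .
$$

*Counting.* Among the vertices of $\mathcal W(X)$ with $s<\pi\le s+1$, let $\nu_s$ lie on the linking and $\omega_s$ lie off it. Then $V_s-V_{s+1}=\nu_s+\omega_s$. Since $\pi$ decreases by at least one at each step of a linking path, $\nu_s\le\kappa$.

Each linking path contributes exactly one vertex to $X_s$. A vertex off the linking belongs to $X_s$ exactly when $s<\pi\le s+1$. Thus $|X_s|=\kappa+\omega_s$, and (18) gives $\kappa/(\kappa+\omega_s)\le e^{-V_s/\mu}$. Consequently,

$$
\nu_s\le(\nu_s+\omega_s)\frac{\kappa}{\kappa+\omega_s}\le(V_s-V_{s+1})e^{-V_s/\mu}\le\int_{V_{s+1}}^{V_s}e^{-\xi/\mu}\,d\xi .
$$

Summing over $s\ge0$ yields $\Lambda(X)=\sum_s\nu_s\le\mu$.

### Part (b)

Let $X$ be a separator of minimum size, so that $|X|\le k$. Any set that meets all paths from $X$ to $\mathcal Y$ is also a separator. By Menger's theorem, $X$ therefore has a linking. Fix a shortest one, with end set $Y$.

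Let $j$ be a vertex of this linking. By Assumption 3, it has a path in $\mathcal D$ with at most $r$ edges to a sensor. If this path uses a cut edge, then $j$ reaches $\mathcal I$ within $r$ steps.

Otherwise, let $j'$ be the last vertex of this path that lies on the linking. The remainder of the linking path after $j'$ is no longer than the remainder of this path, since otherwise replacing it would shorten the linking. Hence $j$ reaches $Y$ within $r$ steps.

At most $(\Delta+1)^r$ states reach a given state within $r$ steps, and $|\mathcal I\cup Y|\le2k$. This proves $\Lambda(X)\le2(\Delta+1)^rk$. ∎
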